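# A short proof of the facet rule in the dual algorithm for the minimum covering ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavaleiro and Alizadeh (2017) accelerated the dual algorithm of Dearing and Zeck for the minimum covering ball in $\mathbb R^n$ by showing that two ratio tests identify the first facet met by the search ray. We derive their theorem, including its degenerate cases, from one identity in barycentric coordinates and with no auxiliary lemmas. The identity also gives the step length explicitly, which shortens the proof that a search takes $\mathcal O(n^2)$ operations.

## 1 Introduction

Let $\mathcal P$ be a set of $m$ points in $\mathbb R^n$. Its minimum covering ball has the center $x$ and radius $r$ that solve

$$\min\ r^2\quad\text{s.t.}\quad \|q-x\|^2\le r^2,\quad q\in\mathcal P .$$

At most $n+1$ affinely independent points determine this ball, and several algorithms look for them by pivoting. Fischer, Gärtner and Kutz (2003) gave a primal method. Dearing and Zeck (2009) gave a dual one, in which the center moves along a ray inside a simplex and the ray is tested against every facet. Cavaleiro and Alizadeh (2017, Theorem 1) proved that two facets suffice, and so reduced the cost of a search from cubic to quadratic in $n$. Dual algorithms for covering a set of balls were later developed by Cavaleiro and Alizadeh (2018) and by Dearing and Cawood (2020).

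This paper gives a simpler proof of the 2017 theorem. The original proof projects the simplex onto the affine hull of one facet, where the vertices become affinely dependent. It uses three lemmas, one of which lifts intersections back to the simplex, and then finds the extreme convex representations of the projected center in two subcases. We stay in the simplex, where coordinates are unique. There, each ratio in the theorem is the step length to the corresponding facet, up to a common shift and a common positive factor. Only a check of signs remains.

The ingredients are not new. Following coordinates until one vanishes is the ratio test of the simplex method, also used by Wolfe (1976) and by Goldfarb and Idnani (1983). Separating entering from leaving facets by a sign is the line clipping idea of Cyrus and Beck (1978). The relations (5) below, and identity (6) at $\alpha=0$, occur inside the original proof. The closest later argument is that of Cavaleiro and Alizadeh (2018, Theorem 13, Corollary 15 and §4.2). They obtain the affine coordinates along a search curve from the equidistance conditions and a pseudo-inverse, and solve one radical equation per facet. For equal radii, their equation (14) is a form of (6). Our contribution is to observe that (6) needs only a substitution, and that it replaces the whole analysis of projected facets.

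Section 2 recalls the algorithm, Section 3 proves the theorem, and Section 4 derives the operation count.

## 2 The algorithm of Dearing and Zeck

Write $\operatorname{Sub}(\mathcal S)$ for the linear space spanned by the differences of points of $\mathcal S$. The algorithm keeps an affinely independent set $\mathcal S\subseteq\mathcal P$ and a center $x\in\operatorname{conv}(\mathcal S)$. It may start from any two points and their midpoint. An iteration has three steps.

1. *Optimality check.* Stop if the current ball covers $\mathcal P$. Otherwise choose an uncovered point $p$.

2. *Update of $\mathcal S$.* If $p\in\operatorname{aff}(\mathcal S)$, write $x=\sum_j\lambda_jp_j$ and $p=\sum_jv_jp_j$ as affine combinations of $\mathcal S$, and remove a point that minimizes $\lambda_j/v_j$ over $v_j>0$. In either case, add $p$ to $\mathcal S$.

3. *Directional search.* Let $d\in\operatorname{Sub}(\mathcal S)$ satisfy $(p-p_j)^Td=1$ for all $p_j\in\mathcal S\setminus\{p\}$. Let $\alpha_b$ be the step at which $x+\alpha d$ is equidistant from all points of $\mathcal S$. Let $\alpha_f$ be the first nonnegative step at which it lies on a facet of $\operatorname{conv}(\mathcal S)$ containing $p$. If $\alpha_b<\alpha_f$, move to $x+\alpha_bd$ and end the iteration. Otherwise move to $x+\alpha_fd$, remove the vertex opposite that facet, and repeat Step 3.

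Our subject is the computation of $\alpha_f$ and its facet. The correctness and finiteness of the algorithm, due to Dearing and Zeck (2009), are not used below.

## 3 Directional search via barycentric coordinates

We assume only the following. The index $j$ always ranges over $1,\dots,s-1$.

- $\mathcal S=\{p_1,\dots,p_{s-1},p\}$ is affinely independent, $s\ge2$, and $\mathcal S'=\mathcal S\setminus\{p\}$.
- $x\in\operatorname{conv}(\mathcal S)$, possibly on the boundary.
- $d\in\operatorname{Sub}(\mathcal S)$ is orthogonal to $\operatorname{Sub}(\mathcal S')$, and $(p-p_1)^Td>0$.

Let $F_j=\operatorname{conv}(\mathcal S\setminus\{p_j\})$ and

$$\alpha_f=\min\{\alpha\ge0:\ x+\alpha d\in F_1\cup\dots\cup F_{s-1}\}.$$

We say that $F_k$ is *met first* if $x+\alpha_fd\in F_k$. Several facets may be met first.

Let $x'$ and $p'$ be the orthogonal projections of $x$ and $p$ onto $\operatorname{aff}(\mathcal S')$, and write

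$$x'=\sum_j\pi_jp_j,\qquad p'=\sum_j\omega_jp_j,\qquad \sum_j\pi_j=\sum_j\omega_j=1. \tag{1}$$

When the line $\{x+\alpha d:\alpha\in\mathbb R\}$ meets $\operatorname{aff}(F_j)$ in exactly one point, let $\alpha_j$ be the parameter of that point. Cavaleiro and Alizadeh compute it as

$$\alpha_j=\frac{(p-x)^Tw}{d^Tw},\qquad\text{for any } w\perp\operatorname{Sub}(\mathcal S\setminus\{p_j\})\text{ with }d^Tw\ne0. \tag{2}$$

Such a $w$ exists because the line is not parallel to $\operatorname{aff}(F_j)$. The formula holds because $p$ and $x+\alpha_jd$ both lie in $\operatorname{aff}(F_j)$.

**Theorem 1** (Cavaleiro and Alizadeh, 2017). *With the notation (1), and with ties broken arbitrarily, the following hold.*

- *Case 1. If $\pi_k=\omega_k=0$ for some $k$, then $F_k$ is met first and $\alpha_f=0$.*

- *Case 2. Otherwise, choose*

$$k_1\in\arg\min\{\pi_j/\omega_j:\ \pi_j\ge0,\ \omega_j>0\}. \tag{3}$$

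  *Let $\mathcal J=\{j:\pi_j\le0,\ \omega_j<0\}$. If $\mathcal J=\emptyset$, put $\alpha_{k_2}=-\infty$. If not, choose*

$$k_2\in\arg\max\{\pi_j/\omega_j:\ j\in\mathcal J\}. \tag{4}$$

  *Let $k\in\{k_1,k_2\}$ have the smallest nonnegative $\alpha_k$. Then $F_k$ is met first and $\alpha_f=\alpha_k$.*

*Proof.* Write $x=\sum_j\lambda_jp_j+\tau p$ as a convex combination. Then

$$\pi_j=\lambda_j+\tau\omega_j\qquad\text{and}\qquad d=\gamma(p-p')\ \text{ for some }\gamma>0. \tag{5}$$

The first relation follows by projecting $x$. The second holds because $d$ and $p-p'$ lie in the one-dimensional orthogonal complement of $\operatorname{Sub}(\mathcal S')$ in $\operatorname{Sub}(\mathcal S)$, and both have positive inner product with $p-p_1$. Substituting for $p'$ gives the barycentric coordinates along the line:

$$x+\alpha d=\sum_j(\lambda_j-\alpha\gamma\omega_j)\,p_j+(\tau+\alpha\gamma)\,p. \tag{6}$$

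All coordinates are nonnegative at $\alpha=0$, and that of $p$ increases. Hence $F_k$ is met first exactly when, among the coordinates of $p_1,\dots,p_{s-1}$, that of $p_k$ is the first to be zero on $\alpha\ge0$.

In Case 1, (5) gives $\lambda_k=0$, so this happens at $\alpha=0$.

In Case 2, a coordinate with $\omega_j=0$ is the nonzero constant $\pi_j$. A coordinate with $\omega_j\ne0$ vanishes only at

$$\alpha_j=\frac{\lambda_j}{\gamma\omega_j}=\frac1\gamma\left(\frac{\pi_j}{\omega_j}-\tau\right). \tag{7}$$

So $\alpha_f$ is the smallest nonnegative $\alpha_j$, and the ratios $\pi_j/\omega_j$ are ordered exactly as the steps $\alpha_j$.

- If $\omega_j>0$, then $\alpha_j\ge0$ and, by (5), $\pi_j\ge0$. Such indices exist because $\sum_j\omega_j=1$. They are exactly the indices in (3), so $\alpha_{k_1}$ is the smallest of their steps.
- If $\omega_j<0$, then $\alpha_j\le0$, so $j$ matters only if $\alpha_j=0$. In that event $\pi_j=\tau\omega_j\le0$, so $j\in\mathcal J$, and (4) gives $0=\alpha_j\le\alpha_{k_2}\le0$.

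The smallest nonnegative step is therefore attained at $k_1$ or $k_2$. ∎

*Remark.* By (6), the ray always leaves the simplex at $\alpha_{k_1}$, through $F_{k_1}$. Case 1 and the index $k_2$ serve only to detect a facet that already contains $x$. If all $\lambda_j$ are positive, the single test (3) suffices.

## 4 The implementation

Formula (7) makes the normal vectors in (2) unnecessary, and the projections need not be formed either. We count operations in exact arithmetic and use one standard fact. Given the full QR factorization of a matrix with $\mathcal O(n)$ rows and no more columns than rows, one can update it in $\mathcal O(n^2)$ operations after a rank-one change or after appending or deleting a column (Golub and Van Loan, 1996, §12.5).

Let $p$ be the point that entered $\mathcal S$ last, or any point of $\mathcal S$ at the start. We store $x$, its coordinates $(\lambda,\tau)$, and a QR factorization of

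$$D=[\,p_1-p\ \ \cdots\ \ p_{s-1}-p\,].$$

We append a zero row before factoring, so that there is room for $n+1$ columns. The all-ones vector is denoted by $\mathbf 1$.

### 4.1 Updating $\mathcal S$

When a new point $q$ enters, replace $D$ by $[\,D\ \ 0\,]+(p-q)\mathbf 1^T$, whose columns are the points of $\mathcal S$ minus $q$. The set $\mathcal S\cup\{q\}$ is affinely independent exactly when the new triangular factor has no zero on its diagonal. In that case $q$ receives coordinate $0$.

Otherwise, back substitution from the first zero on the diagonal gives a kernel vector $v\ne0$. Since $\mathcal S$ is affinely independent, $\mathbf 1^Tv\neq0$. Scaled so that $\mathbf 1^Tv=1$, it lists the affine coordinates of $q$ required in Step 2. Let $\theta$ be the minimum ratio in that step. Subtract $\theta v$ from the coordinates of $x$, give $q$ the coordinate $\theta$, and delete the column of the leaving point.

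In both cases $q$ becomes the new $p$, and the cost is $\mathcal O(n^2)$.

### 4.2 Calculating the direction and the next iterate

Solve $D^TDu=\mathbf 1$ by two triangular substitutions and put $d=-Du$. Then $d\in\operatorname{Sub}(\mathcal S)$ and $(p-p_j)^Td=1$ for all $j$, so $d$ is the direction of Step 3. By (5) we also have $d=-\gamma D\omega$. The columns of $D$ are independent, so $u=\gamma\omega$. Thus

$$\gamma=\mathbf 1^Tu,\qquad \omega=u/\gamma,\qquad \pi=\lambda+\tau\omega,\qquad \alpha_j=\lambda_j/u_j\quad(u_j\ne0),$$

and Theorem 1 yields $k$ and $\alpha_f$ in $\mathcal O(n)$ further operations. Expanding $\|x+\alpha d-p\|^2=\|x+\alpha d-p_1\|^2$ gives

$$\alpha_b=\tfrac12\left(\|x-p\|^2-\|x-p_1\|^2\right).$$

For $\alpha=\min\{\alpha_b,\alpha_f\}$, the new center $x+\alpha d$ has coordinates $(\lambda-\alpha u,\ \tau+\alpha\gamma)$ by (6). If $p_k$ leaves, delete its column. A directional search therefore costs $\mathcal O(n^2)$ and uses at most one QR update.

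This is the quadratic bound of Cavaleiro and Alizadeh (2017). Like their count, it covers Step 2 and one pass through Step 3, and excludes the $\mathcal O(mn)$ scan in Step 1. An iteration may need several passes, but every pass except the last removes a point, and each iteration adds only one. Hence $N$ iterations started from two points contain at most $2N+2$ searches, and their Steps 2 and 3 cost $\mathcal O(Nn^2)$ in total.
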